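# Synthesis of Gaussian Trees with Independent Sign Codebooks: How Far the Rate Bound Can Be Beaten at Finite Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moharrer, Wei, Amariucai and Deng proposed synthesizing the observed variables of a latent Gaussian tree from real codewords, correlation signs and additive noise, and gave achievable rates. We determine how far the rate of the real codebook can be lowered at blocklength $N$. We treat trees whose observed nodes are leaves and whose edge correlations differ from $0$ and $\pm1$, with independent real and sign messages applied at the parents of the leaves. Let $I_0$ be the limiting rate, which for a star is the rate they found. For every fixed total variation error in $(0,1)$, the least number $M$ of real codewords satisfies
$$\log M=NI_0-N\exp\{-(c+o(1))(\log N)^{1/3}\}.$$
The saving exceeds $N^{1-\delta}$ for every $\delta>0$, whereas the usual second-order term has order $\sqrt N$. At rate exactly $I_0$, the least error is $\exp\{-(c'+o(1))(\log N)^3\}$. Both constants are explicit. The effect comes from the non-analyticity of the sign equivocation at zero amplitude.

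## 1 Introduction

Consider a Gaussian tree with observed leaves $\mathbf X$ and hidden nodes $\mathbf Y$. Reversing every correlation at a hidden node leaves the law of $\mathbf X$ unchanged. Moharrer, Wei, Amariucai and Deng [1] use this ambiguity as a source of randomness. They draw a real codeword, multiply it by a codeword of signs $\mathbf B$, and add noise. The result should be close in total variation to $N$ independent copies of $\mathbf X$.

For a star they show that the rates
$$R_Y\ge I(\mathbf X;Y),\qquad R_Y+R_B\ge I(\mathbf X;Y,B)\tag{1}$$
are achievable, and that uniform signs minimize the first bound. Their later work [2] extends the scheme and does not claim a converse.

This is a channel resolvability problem [3, 4] with two inputs [5]. For finite alphabets, Frey, Bjelaković and Stańczak [6] characterize the two-input rate region and give achievable corrections of order $\sqrt N$ to the logarithms of the codebook sizes. For one input, Watanabe and Hayashi [7] find a second-order term of that order under a regularity condition. One might therefore expect that (1) can be improved by at most $O(N^{-1/2})$ per symbol.

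We show that its first inequality can be improved by much more, and we prove a matching converse. Take a star with three leaves, each of squared correlation $1/2$ with the center. There are codes with vanishing error and
$$R_Y=I(\mathbf X;Y)-\exp\{-(c+o(1))(\log N)^{1/3}\},\qquad c\approx2.19 .$$
No code has a smaller constant $c$, even if an error of $0.99$ is allowed.

The idea is to put a fast ripple on the Gaussian density from which the codewords are drawn. The noise hides the ripple from any test on $N$ outputs. The ripple nevertheless increases the information carried by the signs, because that information is a smooth but non-analytic function of the amplitude.

Several ingredients have precedents. Guo, Wu, Shamai and Verdú [8] noted the non-analyticity at zero signal-to-noise ratio for the minimum mean-square error of a binary input. Moduli of continuity of linear functionals are a standard tool in statistics [9, 10], and Cai and Low [11] use nearly indistinguishable Gaussian mixtures to study a nonsmooth functional. Hermite perturbations of a Gaussian prior, and the associated posterior operator, appear in Kim [12] and in Polyanskiy and Wu [13]. Our contributions are the sharp logarithmic asymptotics of the modulus for the sign equivocation and the two coding theorems that follow from it.

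Section 2 defines the model and its scope. Section 3 states the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The signal model and the codes

Throughout, the tree is fixed and has at least one hidden node. Its observed nodes are leaves, all variables are centered with unit variance, and every edge correlation lies in $(-1,1)\setminus\{0\}$. Logarithms are natural.

Let $Y_1,\dots,Y_k$ be the hidden nodes adjacent to observed nodes. An observed node $i$ with parent $u$ is generated as
$$X_i=\alpha_iB_uY_u+Z_i,\qquad Z_i\sim N(0,1-\alpha_i^2).$$
Let $g_u=\sum_i\alpha_i^2/(1-\alpha_i^2)$, summed over the observed children of $u$. After scaling and rotating these children, one coordinate equals $\sqrt{g_u}B_uY_u$ plus standard noise. The others are independent noise and do not affect total variation.

Absorbing $\sqrt{g_u}$ into $Y_u$, we may therefore work with
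$$X=B\circ Y+Z\in\mathbb R^k,\qquad Z\sim N(0,I),$$
where $\circ$ is the coordinatewise product. Write $\varphi$ for the density of $Z$. The target density is $p=\gamma*\varphi$, where
$$\gamma=N(0,\Sigma),\qquad \Sigma_{uv}=\sqrt{g_ug_v}\,\rho_{y_uy_v}.$$
The matrix $\Sigma$ is positive definite and has no zero entry. We call its largest eigenvalue $\mathsf{snr}$.

A *code* consists of arbitrary sequences $y[i]\in(\mathbb R^k)^N$ for $i\le M_Y$ and $b[j]\in(\{\pm1\}^k)^N$ for $j\le M_B$. The two messages are independent and uniform, so the output density is
$$q(x)=\frac1{M_YM_B}\sum_{i,j}\prod_{t=1}^N\varphi\big(x_t-b_t[j]\circ y_t[i]\big).\tag{2}$$
The *error* is $\|q-p^N\|_{TV}=\frac12\|q-p^N\|_1$.

Let $M^*(N,\epsilon)$ be the least $M_Y$ among codes of error at most $\epsilon$. Let $\epsilon^*(N,M)$ be the infimum of the error among codes with $M_Y\le M$. Neither definition restricts $M_B$.

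Formula (2) is the product construction of [1]. For $k\ge2$, that paper also considers real codewords generated conditionally on the signs, and codewords inserted at higher layers. Those variants are outside our scope.

### 2.2 Properties of the sign equivocation

For a uniform scalar sign $S$ and $w\in\mathbb R^k$, let
$$h(w)=H(S\mid Sw+Z)=E\log\big(1+e^{-2w\cdot(w+Z)}\big)\in[0,\log2].$$
Define
$$I_1=\tfrac12\log\det(I+\Sigma),\qquad I_0=I_1-\log2+\int h\,d\gamma .$$
If $Y\sim\gamma$ is independent of $B=(S,\dots,S)$, then $I_1=I(X;Y,B)$ and $I_0=I(X;Y)>0$. For a star these are the bounds in (1) with uniform signs.

The information density associated with $I_0$ is
$$\begin{aligned}\imath(w,x)&=\log\frac{\varphi(x-w)+\varphi(x+w)}{2p(x)}\\&=-\log p(x)+\log\varphi(x-w)-\log2+\log(1+e^{-2w\cdot x}).\end{aligned}\tag{3}$$
At $x=w+Z$ the last term is nonnegative and its exponential has mean $2$. Its tails and moments are therefore bounded uniformly in $w$.

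**Lemma 1.** *For every $w$,*
$$h(w)=\int_0^\infty\frac{e^{-(1+x^2)|w|^2/2}}{(1+x^2)\cosh(\pi x/2)}\,dx.\tag{4}$$

*Proof.* For $0<\operatorname{Re}z<1$ we have $\int_0^\infty v^{-z-1}\log(1+v)\,dv=\pi/(z\sin\pi z)$. Mellin inversion on $z=\frac12+it$ gives
$$\log(1+e^{-u})=\int_{\mathbb R}\frac{e^{-zu}}{2z\cosh\pi t}\,dt.$$
For $u=2w\cdot(w+Z)$ we have $Ee^{-zu}=e^{-2z(1-z)|w|^2}=e^{-(1+4t^2)|w|^2/2}$. Take expectations and real parts, and put $x=2t$. ∎

## 3 Main Results

### 3.1 The sign information that the output can conceal

We use the distances $d_H(f,p)=\|\sqrt f-\sqrt p\|_2$ and $d_V(f,p)=\|f-p\|_{TV}$. For $\star\in\{H,V\}$ and $\lambda>0$, define $a>0$ and $\omega$ by
$$\begin{aligned}\star=H:&\quad\cosh a=1+\lambda,&&\omega=\lambda\coth a,\\ \star=V:&\quad\cosh a=1+2\lambda,&&\omega=\tfrac12\sinh a.\end{aligned}\tag{5}$$
Set
$$c_\star=3\Big(\frac{\pi^2\omega}{16a}\Big)^{1/3}\quad\text{at }\lambda=1/\mathsf{snr}.$$

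The largest drop in equivocation compatible with a nearly correct output is
$$G_\star(L)=\sup\Big\{\int h\,d\gamma-\int h\,d\nu:\ d_\star(\nu*\varphi,p)\le e^{-L/2}\Big\},$$
where $\nu$ ranges over all probability measures on $\mathbb R^k$. Appendix A proves the following estimate.

**Theorem 1.** *For $\star\in\{H,V\}$, as $L\to\infty$,*
$$G_\star(L)=\exp\{-(c_\star+o(1))L^{1/3}\}.$$
*The same formula holds if $\nu$ is required to be invariant under $w\mapsto-w$.*

**Remark 1.** Lemma 1 explains the exponent $1/3$. The noise conceals ripples of frequency about $\sqrt L$. A bump of width $1/x$ responds to such a ripple with size $e^{-\Theta(L/x^2)}$, and has weight about $e^{-\pi x/2}$ in (4). The two costs balance when $x$ has order $L^{1/3}$.

### 3.2 Synthesis with a fixed error

The achievability part of the next theorem is proved in Appendix B, and its converse in Appendix C.

**Theorem 2.** *For the trees and codes of Section 2.1 and every fixed $\epsilon\in(0,1)$,*
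$$\log M^*(N,\epsilon)=NI_0-N\exp\{-(c_H+o(1))(\log N)^{1/3}\}.$$
*This value is attained by codes whose error tends to zero, whose sign symbols are all $\pm(1,\dots,1)$, and which satisfy $\log(M_YM_B)\le NI_1+O(\sqrt N\log^2N)$.*

**Remark 2.** The constant does not depend on $\epsilon$, and it depends on the tree only through $\mathsf{snr}$. The converse allows all $2^k$ sign patterns and places no power or distributional constraint on the real codewords.

### 3.3 Synthesis at and just below the limiting rate

By Theorem 2, the error can vanish at rates polynomially below $I_0$. The next theorem, proved in Appendices B and D, gives its speed.

**Theorem 3.** *For the trees and codes of Section 2.1 and every fixed $\theta\in(0,\frac12]$,*
$$\epsilon^*\big(N,e^{NI_0-N^{1-\theta}}\big)=\exp\Big\{-\Big(\frac{\theta^3}{2c_V^3}+o(1)\Big)(\log N)^3\Big\}.$$
*At the limiting rate itself,*
$$\epsilon^*\big(N,e^{NI_0}\big)=\exp\Big\{-\Big(\frac1{16c_V^3}+o(1)\Big)(\log N)^3\Big\}.$$

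### 3.4 The star model

For a star, $k=1$ and $\mathsf{snr}=\sum_i\alpha_i^2/(1-\alpha_i^2)$. The example of Section 1 has $\mathsf{snr}=3$, $c_H\approx2.19$ and $c_V\approx2.16$.

The Gaussian ensemble of [1] does not obtain the saving of Theorem 2. To see this, define for a sequence $w$ the set
$$\mathcal S_R(w)=\Big\{x:\sum_t\imath(w_t,x_t)\ge R\Big\},\qquad\text{so that}\quad p^N(\mathcal S_R(w))\le e^{-R}.\tag{6}$$
This set is unchanged when any $w_t$ is replaced by $-w_t$. Hence $\bigcup_i\mathcal S_R(y[i])$ has target probability at most $M_Ye^{-R}$ and serves every sign codeword.

For i.i.d. Gaussian codewords, Chebyshev's inequality shows that the expected output probability of this union tends to one when $(NI_0-R)/\sqrt N\to\infty$. The expected error therefore tends to one whenever $(NI_0-\log M_Y)/\sqrt N\to\infty$.

## 4 Conclusion

For leaf-observed Gaussian trees with independent real and sign messages, the real codebook can run below its limiting rate by $\exp\{-(c_H+o(1))(\log N)^{1/3}\}$ per symbol, and by no more. In particular, the optimal rate approaches the star bound of [1] more slowly than every power of $1/N$. We also found the leading exponent of the least error at that bound. These statements are asymptotic: the $o(1)$ terms absorb powers of $\log N$, which matter at short blocklengths.

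## Appendix A: Proof of Theorem 1

Fix $\star$ and $\eta\in(0,1/4)$, and let $L$ be large. Positive constants $C,c$ may depend on $\Sigma$ and $\eta$, but not on $L$ or $\nu$.

Since $h$ and $\varphi$ are radial, we may assume $\Sigma^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\le\dots\le\lambda_k$. Define $a_l,\omega_l$ from $\lambda_l$ by (5).

In the two cases $\omega$ equals $(1+\lambda)\tanh(a/2)$ and $\sqrt{\lambda(1+\lambda)}$, respectively. Thus $\omega_l<1+\lambda_l$.

The ratio $\omega/a$ increases with $a$, and hence with $\lambda$. This is clear for $V$. For $H$, its logarithmic derivative is $1/\sinh a+\tanh a-1/a$, which exceeds $\tanh a-\tanh(a/2)>0$ because $1/a<\coth a$. Consequently $\Gamma:=\omega_1/a_1=\min_l\omega_l/a_l$. The arithmetic–geometric mean inequality gives
$$\min_{x>0}\Big(\frac{\Gamma L}{x^2}+\frac{\pi x}2\Big)=c_\star L^{1/3},\quad\text{attained at }x_0=(4\Gamma L/\pi)^{1/3}.\tag{7}$$

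### A.1 Hermite functions

Let $\chi_n(v)=(2\pi)^{-1/4}(n!)^{-1/2}\mathrm{He}_n(v)e^{-v^2/4}$. We use the following classical facts [15]. The $\chi_n$ are orthonormal in $L^2(\mathbb R)$, they are bounded by $1$, and they satisfy $v\chi_n=\sqrt{n+1}\chi_{n+1}+\sqrt n\chi_{n-1}$. Mehler's formula states that, for $|z|<1$,
$$\sum_nz^n\chi_n(v)\chi_n(v')=\frac{1}{\sqrt{2\pi(1-z^2)}}\exp\Big\{-\frac{(1+z^2)(v^2+v'^2)-4zvv'}{4(1-z^2)}\Big\}.\tag{8}$$

For multi-indices $m$, define two uniformly bounded orthonormal systems:
$$\psi_m(w)=\prod_l(2\omega_l)^{1/4}\chi_{m_l}(\sqrt{2\omega_l}\,w_l),\qquad u_m(w)=\prod_l\omega_l^{1/4}\chi_{m_l}(\sqrt{\omega_l}\,w_l).$$
The square $u_m^2$ is a linear combination of the $\psi_{m'}$ with $m'\le2m$ coordinatewise.

Put $\varpi=1/p$ in case $H$ and $\varpi=1$ in case $V$. Gaussian integration and (5) give
$$\begin{aligned}K(w,w')&:=\gamma(w)\gamma(w')\int\varphi(x-w)\varphi(x-w')\varpi(x)\,dx\\&\ \propto\ \prod_l\exp\Big\{-\frac{\omega_l\coth a_l}2(w_l^2+w_l'^2)+\frac{\omega_lw_lw_l'}{\sinh a_l}\Big\}.\end{aligned}$$
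By (8) with $z=e^{-a_l}$, the integral operator $K$ satisfies $K\psi_m=\kappa_0e^{-a\cdot m}\psi_m$ for a constant $\kappa_0>0$.

Set $F_m=(\gamma\psi_m)*\varphi$ and $f_m=\kappa_0^{-1}e^{a\cdot m}\varpi F_m$. Then
$$\int F_m^2\varpi=\kappa_0e^{-a\cdot m},\qquad f_m*\varphi=\psi_m/\gamma,\qquad |F_m|\le Cp.\tag{9}$$
The Fourier transform obeys $|\widehat F_m(\zeta)|\le Ce^{-|\zeta|^2/2}$. Split the integrals of $|F_m|$ and $|\widehat F_m|$ at radius $C\sqrt L$, with $C$ large. Inside, use Cauchy–Schwarz, Plancherel and $\varpi\ge1$. Outside, use the Gaussian bounds. This yields
$$\|F_m\|_1+\|F_m\|_\infty\le CL^{k/4}e^{-a\cdot m/2}\qquad(a\cdot m\le2L).\tag{10}$$

### A.2 The construction

Let $n$ be the least even integer with $2a_1n\ge(1+\eta)L$, and take $m=(2n,0,\dots,0)$. Put $\bar\psi=\int\psi_m\,d\gamma=\int F_m$ and
$$d\nu=\big(1-\delta(\psi_m-\bar\psi)\big)\,d\gamma .$$
For a sufficiently small constant $\delta>0$, this is an even probability measure. Moreover, $\nu*\varphi-p=-\delta(F_m-\bar\psi p)$.

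The constraint $d_\star\le e^{-L/2}$ holds for large $L$. In case $V$ this follows from (10). In case $H$ it follows from (9) and $d_H^2(f,p)\le\int(f-p)^2/p$. By (10), $\bar\psi=O(e^{-L/2})$, so
$$\int h\,d\gamma-\int h\,d\nu=\delta\int h\psi_m\,d\gamma+O(e^{-L/2}).$$

For $s\ge1$, define
$$z_l=\frac{\omega_l-\lambda_l-s}{\omega_l+\lambda_l+s}\in(-1,0).\tag{11}$$
The identity $E\,\mathrm{He}_{2n}(U)=(2n-1)!!\,(\sigma^2-1)^n$ for $U\sim N(0,\sigma^2)$ gives
$$\int\psi_me^{-s|w|^2/2}\,d\gamma=C\,\frac{(2n-1)!!}{\sqrt{(2n)!}}\;z_1^n\prod_l(\omega_l+\lambda_l+s)^{-1/2}.$$
This is positive because $n$ is even. The factorial ratio is at least $cn^{-1/4}$.

We may therefore keep only $x\in[x_0,x_0+1]$ in (4), with $s=1+x^2$. On that interval, $z_1^n=\exp\{-(1+\eta+o(1))\Gamma L/x_0^2\}$. By (7),
$$\int h\,d\gamma-\int h\,d\nu\ge\exp\{-(1+\eta+o(1))c_\star L^{1/3}\}.\tag{12}$$

### A.3 The bound for an arbitrary input law

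Suppose that $f=\nu*\varphi$ satisfies $d_\star(f,p)\le e^{-L/2}$. Define the positive measure $d\mu=d\nu/\gamma(w)$.

**Step 1: low-order integrals.** By (9),
$$\int\psi_m\,d\mu-\int\psi_m\,dw=\int f_m\,(f-p).$$
For $a\cdot m\le L$, this is $O(L^{k/4}e^{(a\cdot m-L)/2})$. In case $V$, the estimate follows from (10). In case $H$, write
$$f-p=(\sqrt f-\sqrt p)^2+2\sqrt p(\sqrt f-\sqrt p),$$
and note from (9) that $\|f_m\|_\infty$ and $\int f_m^2p$ are both $O(e^{a\cdot m})$.

Let $F\ge0$ lie in the span of $\{\psi_m:a\cdot m\le(1-\eta)L\}$. It has $O(L^k)$ coefficients, each at most $C\int F\,dw$ in absolute value. Hence
$$\int F\,d\mu=\big(1+O(e^{-\eta L/3})\big)\int F\,dw.\tag{13}$$

Write $v_l=\sqrt{\omega_l}w_l$ and $E_m=2a\cdot m$, and define
$$\Omega=\Big\{w:\tfrac12\sum_la_lv_l^2\le(1-2\eta)L\Big\}.$$

**Step 2: $\mu(\Omega)\le CL^k$.** This is a Christoffel-function estimate. Fix $w\in\Omega$ and put
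$$\beta_m=\prod_le^{-v_l^2/8}\frac{(v_l/2)^{m_l}}{\sqrt{m_l!}}.$$
The Hermite generating function gives $\sum_m\beta_mu_m(w)=u_0(0)$. The numbers $\beta_m^2$ form the law of independent Poisson variables with means $v_l^2/4$. Thus, for small $t>0$,
$$\sum_m\beta_m^2e^{tE_m}\le e^{t(1+O(t))(1-2\eta)L}.$$
For a sufficiently small fixed $t$, Cauchy–Schwarz now gives
$$\Big(\sum_{E_m>(1-\eta)L}|\beta_m|\Big)^2\le\sum_m\beta_m^2e^{tE_m}\sum_{E_m>(1-\eta)L}e^{-tE_m}\le Ce^{-cL}.$$
Applying Cauchy–Schwarz to the remaining terms of $\sum_m\beta_mu_m(w)$, we obtain
$$\sum_{E_m\le(1-\eta)L}u_m(w)^2\ge u_0(0)^2/2\qquad(w\in\Omega).$$
By (13), the left side has $\mu$-integral $O(L^k)$. This proves the claim.

**Step 3: $\int_\Omega u_m^2\,d\mu=1+O(e^{-c\sqrt L})$ for $E_m\le(1-3\eta)L$.** By (13), it suffices to bound the integral over $\Omega^c$. At each point there, some $l$ satisfies $v_l^2>4m_l+\eta'L$, where $\eta'=2\eta/\sum_la_l$.

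Take $j=\lceil\sqrt L\rceil$. The three-term recurrence gives $\int v_l^{2j}u_m^2\,dw\le(4m_l+4j)^j$, and (13) applies to $v_l^{2j}u_m^2$. Since $m_l=O(L)$,
$$\int_{\Omega^c}u_m^2\,d\mu\le2\sum_l\Big(\frac{4m_l+4j}{4m_l+\eta'L}\Big)^j\le Ce^{-c\sqrt L}.$$

**Step 4: Gaussian bumps.** Let $1\le s\le L$, and take $z_l$ from (11). The diagonal of (8) gives
$$\gamma(w)e^{-s|w|^2/2}=A_s\sum_mz^mu_m(w)^2,\qquad A_s=\prod_l\sqrt{\lambda_l(1-z_l^2)/\omega_l}\le C.$$
Integrate this once against $\mu$ on $\Omega$ and once against Lebesgue measure on $\mathbb R^k$, and subtract. Use Step 3 for $E_m\le(1-3\eta)L$ and Step 2 for the other terms. On $\Omega^c$ we have $e^{-s|w|^2/2}\le e^{-cL}$. Therefore
$$\Big|\int e^{-s|w|^2/2}\,d(\nu-\gamma)\Big|\le Ce^{-c\sqrt L}+CL^k\sum_{E_m>(1-3\eta)L}|z^m|.$$
Since $|z_l|\le e^{-2\omega_l/(\lambda_l+s)}$, we have $|z^m|\le e^{-\Gamma E_m/(\lambda_k+s)}$. Group the values $E_m$ into intervals of length $L$. Because $s\le L$, this gives
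$$\Big|\int e^{-s|w|^2/2}\,d(\nu-\gamma)\Big|\le Ce^{-c\sqrt L}+CL^{2k}\exp\Big\{-\frac{(1-3\eta)\Gamma L}{\lambda_k+s}\Big\}.$$

Insert this estimate in (4). The range $1+x^2>L$ contributes $O(e^{-c\sqrt L})$. On the remaining range, apply (7) to the variable $x+\sqrt{1+\lambda_k}$, with $(1-3\eta)L$ in place of $L$. We obtain
$$\Big|\int h\,d(\nu-\gamma)\Big|\le CL^{2k+1}\exp\{-c_\star((1-3\eta)L)^{1/3}\}.$$
Letting $\eta\downarrow0$ here and in (12) proves the theorem. ∎

## Appendix B: Achievability Proofs of Theorems 2 and 3

We use the standard second-moment proof of soft covering [4, 6], keeping it uniform in the input law. Put $\Delta=\sqrt N\log^2N$.

**Lemma 2.** *Let $\nu$ be even, and suppose $G=\int h\,d\gamma-\int h\,d\nu\le I_0$. For large $N$ there is a code with sign symbols $\pm(1,\dots,1)$ such that*
$$\log M_Y\le N(I_0-G)+5\Delta,\qquad\log(M_YM_B)\le NI_1+5\Delta,$$
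*and with error at most $2\|(\nu*\varphi)^N-p^N\|_{TV}+Ce^{-c\log^4N}$. The constants and the required size of $N$ do not depend on $\nu$.*

*Proof.* Take $M_Y=\lceil e^{N(I_0-G)+4\Delta}\rceil$ and $M_B=\lceil e^{N(I_1-I_0+G)}\rceil$. Both exponents are nonnegative, so the size bounds hold. Draw all real symbols from $\nu$ and all sign symbols uniformly from $\pm(1,\dots,1)$, independently.

Let $\mathcal T$ be the set of pairs of sequences $(w,x)$ satisfying
$$\sum_t\imath(w_t,x_t)\le N(I_0-G)+3\Delta,\qquad\sum_t\log\frac{\varphi(x_t-w_t)}{p(x_t)}\le NI_1+2\Delta.$$
Let $W\sim\nu^N$ and $X=W+Z$. Apply Bernstein's inequality separately to the sums of the three random terms in (3). For the term $-\log p$, first replace the law of $X$ by $p^N$. This gives
$$\Pr(\mathcal T^c)\le\|(\nu*\varphi)^N-p^N\|_{TV}+Ce^{-c\log^4N}.$$

Fix $x$. Set $F(w)=1_{\mathcal T}(w,x)\prod_t\varphi(x_t-w_t)$ and $\bar F(x)=EF(W)$. Let $\tilde q(x)$ be the average of $F(b[j]\circ y[i])$ over $i,j$. Since $\imath$ is even in $w$, the definition of $\mathcal T$ gives
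$$F(w)\le e^{NI_1+2\Delta}p^N(x),\qquad E_bF(b\circ y)\le e^{N(I_0-G)+3\Delta}p^N(x).$$
Given the sign codebook, the contributions of distinct $i$ are independent. Each has mean $\bar F(x)$ because $\nu$ is even. Hence
$$\operatorname{Var}\tilde q(x)\le\frac{EF^2}{M_YM_B}+\frac{E_y(E_bF)^2}{M_Y}\le2e^{-\Delta}p^N(x)\bar F(x).$$
Integrate the square root over $x$ using Cauchy–Schwarz, and restore the truncated mass:
$$E\|q-(\nu*\varphi)^N\|_{TV}\le\Pr(\mathcal T^c)+e^{-\Delta/2}.$$
Some code meets this bound, and the triangle inequality finishes the proof. ∎

**Achievability in Theorem 2.** Use the even law from Theorem 1 with $\star=H$ and $L=\log N+\log\log N$. Then $\|(\nu*\varphi)^N-p^N\|_{TV}\le\sqrt N\,d_H\to0$. Also $G=\exp\{-(c_H+o(1))(\log N)^{1/3}\}$, so $\Delta=o(NG)$. Lemma 2 gives the required codes.

**Achievability in Theorem 3.** Take $\star=V$ and $L=((\theta-\eta)\log N/c_V)^3$, where $0<\eta<\theta$. For large $N$,
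$$NG=N^{1-\theta+\eta+o(1)}\ge N^{1-\theta}+5\Delta.$$
Lemma 2 gives error at most $2Ne^{-L/2}+Ce^{-c\log^4N}$. Now let $\eta\downarrow0$. The codes for $\theta=1/2$ also have $M_Y\le e^{NI_0}$. ∎

## Appendix C: Converse Proof of Theorem 2

For a deterministic sequence $w\in(\mathbb R^k)^N$, let $\nu_w$ be its empirical law and $P_w$ the law of $w+Z$.

### C.1 A test for the empirical input law

Gaussian mixtures can be estimated at a nearly parametric Hellinger rate under tail conditions; see [14]. We need the following testing version, with no condition on $w$. Put $\ell=\lceil\log N\rceil$.

**Lemma 3.** *There are sets $A_N$ with $p^N(A_N)\to1$ such that $P_w(A_N)\to0$ uniformly over all $w$ with $d_H^2(\nu_w*\varphi,p)>\ell^{12k}/N$.*

*Proof.* Partition $Q=[-\ell,\ell]^k$ into cubes of side $\ell^{-4}$, and use $Q^c$ as one more cell. Let $D$ denote the Hellinger distance between vectors of cell probabilities. We claim that every mixture $f=\nu*\varphi$ satisfies
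$$d_H^2(f,p)\le C\ell^{5k}\big(D^2(f,p)+N^{-2}\big).\tag{14}$$

The contribution of $Q^c$ to the left side is at most
$$f(Q^c)+p(Q^c)\le2D^2+3p(Q^c)=2D^2+o(N^{-2}).$$
Let $\delta=\max_Q|\sqrt f-\sqrt p|$, attained at $x_*$. The contribution of $Q$ is at most $(2\ell)^k\delta^2$, so we may assume $\delta\ge1/N$.

Put $s=\max\{f(x_*),p(x_*)\}\ge N^{-2}$. Choose a closed cell $Q_0$ and a cube $Q_1$ of side $1/\ell$ with $x_*\in Q_0\subset Q_1\subset Q$.

For $x\in Q_1$ and $|v-x_*|\le4\sqrt\ell$, we have $\varphi(x-v)\le(1+o(1))\varphi(x_*-v)$. For all other $v$, we have $\varphi(x-v)\le N^{-3}$. Thus $f,p\le2s$ on $Q_1$, and
$$\sup_{Q_1}|f-p|\le3\sqrt s\,\delta,\qquad|f-p|(x_*)\ge\sqrt s\,\delta\ge N^{-2}.$$

The bound on $\chi_j$ shows that directional derivatives of order $j$ of $\varphi$, and hence of $f$ and $p$, are at most $\sqrt{j!}$ in absolute value. So the Taylor polynomial of $f-p$ of degree $\ell$ at $x_*$ has error $o(N^{-2})$ on $Q_1$.

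Markov's polynomial inequality states that $\|T'\|_\infty\le2\ell^2\|T\|_\infty/|J|$ for a polynomial $T$ of degree at most $\ell$ on an interval $J$. It bounds the partial derivatives of the Taylor polynomial on $Q_1$ by $C\ell^3\sqrt s\,\delta$. Hence $f-p$ has constant sign and modulus at least $\sqrt s\,\delta/2$ on $Q_0$. It follows that
$$D^2(f,p)\ge\frac{(|Q_0|\sqrt s\,\delta/2)^2}{8s|Q_0|}=\frac{\ell^{-4k}\delta^2}{32}.$$
This proves (14).

Let $\hat f$ be the empirical law of $N$ independent observations whose average density is $f$. Each cell $Q'$ satisfies
$$E\Big(\sqrt{\hat f(Q')}-\sqrt{f(Q')}\Big)^2\le\frac{\operatorname{Var}\hat f(Q')}{f(Q')}\le\frac1N.$$
Therefore $ED^2(\hat f,f)\le C\ell^{5k}/N$.

Take $A_N=\{D^2(\hat f,p)\le\ell^{6k}/N\}$. Markov's inequality gives $p^N(A_N)\to1$. For $w$ as in the statement, (14) gives $D^2(\nu_w*\varphi,p)\ge c\ell^{7k}/N$. The triangle inequality and Markov's inequality then give $P_w(A_N)\to0$ uniformly. ∎

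### C.2 The converse for a star

Fix a code of error at most $\epsilon$, for the moment with any $k$. Put
$$G=G_H(\log N-12k\log\ell),\qquad R=N(I_0-G)-3N^{2/3}.$$
Let $A'_N$ be the part of $A_N$ on which $-\sum_t\log p(x_t)\ge NE_p[-\log p]-N^{2/3}$. Then $p^N(A'_N)\to1$. We claim that
$$\sup_wP_w\big(A'_N\setminus\mathcal S_R(w)\big)\to0.\tag{15}$$
If $d_H^2(\nu_w*\varphi,p)>\ell^{12k}/N$, this follows from Lemma 3. Otherwise $\sum_th(w_t)\ge N(\int h\,d\gamma-G)$ by the definition of $G$. Chebyshev's inequality for the other two random terms in (3) then gives (15).

Let $I,J$ be the two messages and $W=b[J]\circ y[I]$. Since the noise is invariant under sign changes, we can realize the output as $X=X[J]$, where
$$V=y[I]+Z,\qquad X[j]=b[j]\circ V.$$
Define $\tau=\min\{1,p^N/q\}$. For every measurable set $A$,
$$E\tau(X)\ge1-\epsilon,\qquad E[\tau(X)1_A(X)]\le p^N(A).\tag{16}$$
Together, (15) and (16) give
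$$E\big[\tau(X)1\{X\in\mathcal S_R(W)\}\big]\ge1-\epsilon-o(1).\tag{17}$$

If $k=1$, then $\mathcal S_R(W)=\mathcal S_R(y[I])$. By (6) and (16), the left side of (17) is at most $M_Ye^{-R}$. Theorem 1 completes the converse in this case.

### C.3 The converse for several hidden parents

For $k\ge2$ we must limit the use of sign changes other than $\pm\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Write $P=(I+\Sigma)^{-1}$.

**Lemma 4.** *Let $k\ge2$. There are $\kappa\in(0,1/4)$ and sets $\mathcal E'_r\subset\mathcal E_r\subset\mathbb R^k$ with the following properties for large $r$.*

1. *The set $\mathcal E_r$ is invariant under all sign changes.*
2. *We have $p(\mathcal E_r)\ge e^{-r^2/4-O(r)}$ and $p(\mathcal E'_r)\le e^{-(1/4+3\kappa)r^2}$.*
3. *If $v\in\mathcal E_r$ and $b\ne\pm b'$, then $b\circ v\in\mathcal E'_r$ or $b'\circ v\in\mathcal E'_r$.*

*Proof.* For $b\ne\pm\mathbf 1$, the forms $x^\top Px$ and $(b\circ x)^\top P(b\circ x)$ are different. Otherwise $P$, and hence $\Sigma$, would be block diagonal. So for generic $x$, the values $(b\circ x)^\top P(b\circ x)$ are distinct for distinct pairs $\pm b$.

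Rescale the minimizing vector $b\circ x$ to obtain $\xi$ with
$$\xi^\top P\xi=\tfrac12,\qquad(b\circ\xi)^\top P(b\circ\xi)>\tfrac12\quad(b\ne\pm\mathbf 1).$$
Let $\mathcal E_r$ be the union of the unit balls centered at the points $r\,b\circ\xi$. Let $\mathcal E'_r$ be the union of those with $b\ne\pm\mathbf 1$. Properties 1 and 3 hold by construction, and property 2 follows from the Gaussian density. ∎

Take $r=\sqrt{\log N}$ and define
$$U(j)=\tau(X[j])\;1\{X[j]\in\mathcal S_R(b[j]\circ y[I])\}\;1\big\{\#\{t:X_t[j]\in\mathcal E'_r\}\le N^{3/4-2\kappa}\big\}.$$
Under $p^N$, the last condition fails with probability at most $N^{-\kappa}$. So (16) and (17) give $EU(J)\ge1-\epsilon-o(1)$.

Draw three independent sign messages $J_1,J_2,J_3$, keeping $(I,Z)$ common. Conditioning on $(I,Z)$ and applying Jensen's inequality gives
$$E[U(J_1)U(J_2)U(J_3)]\ge(1-\epsilon)^3-o(1).\tag{18}$$

Let $T=T(J_1,J_2)=\{t:b_t[J_1]\ne\pm b_t[J_2]\}$. If $U(J_1)U(J_2)>0$, properties 1 and 3 imply
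$$\#\{t\in T:X_t[J_3]\in\mathcal E_r\}=\#\{t\in T:V_t\in\mathcal E_r\}\le2N^{3/4-2\kappa}.\tag{19}$$
Given $J_1,J_2$, the set $T$ is fixed and $X[J_3]$ still has law $q$. Suppose $|T|>N^{1-\kappa}$. Under $p^N$, the first count in (19) is binomial with mean at least $N^{3/4-\kappa-o(1)}$. The event (19) therefore has $p^N$-probability $o(1)$, uniformly in such $T$. By (16), these pairs $J_1,J_2$ contribute $o(1)$ to (18).

Consequently, some fixed $j_1$ satisfies
$$E\big[U(J)1\{|T(j_1,J)|\le N^{1-\kappa}\}\big]\ge(1-\epsilon)^3-o(1).$$
Wherever the integrand is positive, $X$ belongs to a set $\mathcal S_R(b\circ y[i])$ in which $b$ differs from $b[j_1]$ at no more than $N^{1-\kappa}$ times. There are at most $M_Y(2^kN)^{N^{1-\kappa}}$ such sets. Applying (6) and (16) to their union gives
$$\log M_Y\ge NI_0-NG-O\big(N^{2/3}+N^{1-\kappa}\log N\big).$$
By Theorem 1, $G=\exp\{-(c_H+o(1))(\log N)^{1/3}\}$, and the last term is $o(NG)$. ∎

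## Appendix D: Converse Proof of Theorem 3

Fix $\eta>0$, and put
$$L=\big((\theta+\eta)\log N/c_V\big)^3,\qquad G=G_V(L)=N^{-\theta-\eta+o(1)}.$$
We show that, for large $N$, every code of error $\epsilon\le e^{-L/2}$ satisfies
$$\log M_Y\ge N(I_0-G)+c\sqrt N.\tag{20}$$
The right side exceeds $NI_0-N^{1-\theta}$. For $\theta=1/2$ it also exceeds $NI_0$. Letting $\eta\downarrow0$ will therefore prove both converses.

Keep $I,J,W,V,X$ as in Appendix C. Call a quantity *negligible* if it is $O(N^{-A})$ for every $A$.

**Step 1: a typical event.** Suppose $k\ge2$, and let $J'$ be an independent copy of $J$. Lemma 4 gives
$$\Pr(b_t[J]\ne\pm b_t[J'])\,\big(p(\mathcal E_r)-\epsilon\big)\le2\big(p(\mathcal E'_r)+\epsilon\big).$$
With $r=\log N$, the probability on the left is negligible, uniformly in $t$. Hence there is a $j_1$ such that, apart from an event of negligible probability,
$$b_t[J]=\pm b_t[j_1]\quad\text{for all }t.\tag{21}$$
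For $k=1$, (21) is automatic.

Let $\mathcal G$ be the event that (21) holds and $\max_t|W_t|\le\log N$. It depends only on the messages. Since $\Pr(|W_t|>\log N)\le2\Pr(|X_t|>\log N)$, its complement has negligible probability.

**Step 2: the conditional mean.** Put $D(w)=E\,\imath(w,w+Z)$. The average $\nu$ of the laws of the $W_t$ satisfies $d_V(\nu*\varphi,p)\le\epsilon$. Thus
$$\sum_tEh(W_t)\ge N\Big(\int h\,d\gamma-G\Big).$$
Truncating the nonnegative function $-\log p$ at height $N$ shows that $E[-\log p(X_t);\mathcal G]$ is at least $E_p[-\log p]$ minus a negligible quantity. By (3) and the boundedness of $h$,
$$E\Big[\sum_tD(W_t);\mathcal G\Big]\ge N(I_0-G)-o(1).$$
On $\mathcal G$, the sum is at most $CN\log^2N\le N^2$. Hence, with probability at least $1/(2N^2)$, the event $\mathcal G$ holds and
$$\sum_tD(W_t)\ge N(I_0-G)-1.\tag{22}$$

**Step 3: the conditional fluctuation.** With $P=(I+\Sigma)^{-1}$, the variable $\imath(w,w+Z)$ equals a function of $w$ plus
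$$Z^\top Pw-\tfrac12Z^\top(I-P)Z+\log\big(1+e^{-2w\cdot(w+Z)}\big).$$
Its variance is continuous in $w$. It is positive because $I-P$ is positive definite and the last term grows at most linearly in $Z$. It tends to infinity with $|w|$, because the last two terms have bounded second moments. So the variance is at least some $\sigma^2>0$ for all $w$. The third absolute central moment is $O(1+|w|^3)$.

Condition on any message pair satisfying $\mathcal G$ and (22). The variables $\imath(W_t,X_t)$ are then independent, and the Berry–Esseen error for their sum is $O(\log^3N/\sqrt N)$. With conditional probability at least $1/10$, this sum is at least
$$R=N(I_0-G)-1+\sigma\sqrt N.$$
By (21) and (6),
$$\frac1{20N^2}\le q\Big(\bigcup_i\mathcal S_R\big(b[j_1]\circ y[i]\big)\Big)\le M_Ye^{-R}+\epsilon.$$
Since $\epsilon$ is negligible, (20) follows. ∎
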